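# On the Exactness Theorem for KV Cache Merging: A Proof by Growth Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Merging compresses a key–value (KV) cache by removing some entries and editing those that remain. A recent theorem shows that, when all pairwise sums of keys are distinct, value edits reproduce dense attention for every query only if the edits are zero and the cached values are all equal. Its original proof expands two products, invokes the linear independence of multivariate exponentials, and solves two families of coefficient equations. We prove the full theorem from a single equation between growth rates. The proof expands no product and quotes no auxiliary theorem. The same method shows that distinct keys suffice when exactly one token is evicted, and that logit biases do not change the conclusion when the pairwise sums are distinct.

## 1 Introduction

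An attention head answers a query with a weighted average of its cached values. Evicting a token removes a term from this average, and merging tries to repair the loss by editing the retained values. Anonymous (2026, Theorem 1) proves that, for keys in general position, an exact repair exists only when all values coincide. That proof works with the coefficients of a double sum indexed by pairs of tokens. We ask *whether the theorem can be proved without forming that sum.*

**Contributions.**

1. **A proof by growth rates** (§4). We shift the values so that one edited value is zero, and then compare the growth of two products along one ray of queries. This gives both conclusions of the theorem at once, under its original hypotheses. The complete proof opens Appendix A.
2. **Two extensions** (§5). For a single evicted token and value-only edits, general position can be weakened to distinct keys. Under general position, the conclusion also holds with logit biases, and it needs exactness only at an unbounded sequence of queries on one generic ray.

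## 2 Related work

**Merging.** CaM (Zhang et al., 2024) and WeightedKV (Yuan et al., 2025) edit values and leave keys unchanged. SelKV also attaches a logit bias to retained slots (Bouyahiaoui et al., 2026). The theorem, its setting and the names of the operator classes are due to Anonymous (2026), whose proof is the only earlier one we know. Splitting attention into retained and evicted parts is standard, and also underlies that paper's formula for the eviction error.

**Softmax identifiability.** The closest techniques come from work on when two softmax models compute the same function. Tran et al. (2025, Theorem B.5) study mixtures of experts whose gating vectors have distinct differences, and project those vectors onto a generic direction. Bariletto et al. (2026) use a similar hypothesis for conditional densities. Both assume distinct experts, whereas cached values may repeat. Usami et al. (2026) bound the number of entries needed to fuse attention heads by taking the limit of the output along generic rays. We also follow a ray, but use the rate at which the output approaches its limit.

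**Exponential sums.** It is classical that leading exponents add under multiplication; see the factorisation theory of Ritt (1927) and Everest and van der Poorten (1997). Sets with distinct pairwise sums are known as Sidon sets. We claim none of these tools as new. Our contribution is the arrangement that lets one comparison of leading exponents prove the theorem.

## 3 Setup

One attention head stores finitely many keys $k_t\in\mathbb R^d$ and values $v_t\in\mathbb R^d$. The indices are partitioned into a nonempty retained set $A$ and an evicted set $E$. A merge chooses edits $\delta_j\in\mathbb R^d$ and biases $b_j\in\mathbb R$ for $j\in A$, independently of the query $q$. The dense and merged outputs are

$$
o(q)=\frac{\sum_{t\in A\cup E}e^{q\cdot k_t/\sqrt d}\,v_t}{\sum_{t\in A\cup E}e^{q\cdot k_t/\sqrt d}},
\qquad
o_{\text{merged}}(q)=\frac{\sum_{j\in A}e^{q\cdot k_j/\sqrt d+b_j}\,(v_j+\delta_j)}{\sum_{j\in A}e^{q\cdot k_j/\sqrt d+b_j}}.
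$$

The merge is of *class A* if every $b_j=0$, and of *class B* if arbitrary biases are allowed. The keys are in *general position* if different unordered pairs $\{t,t'\}$, with $t=t'$ permitted, have different sums $k_t+k_{t'}$.

## 4 Exactness from growth rates

**Theorem 1 (Exactness; Anonymous, 2026).** *Let the keys be in general position and let $E\neq\emptyset$. If a class-A merge has $o_{\text{merged}}(q)=o(q)$ for all $q\in\mathbb R^d$, then every $\delta_j$ is zero and all the $v_t$ are equal. In particular, eviction alone is already exact.*

The proof (Appendix A) sends the query to infinity along a generic ray. If the common output is not constant there, it approaches its limit at some exponential rate. Measured along the ray, this rate is the gap from the highest retained key down to another key. Exactness forces it also to be the gap from the highest evicted key down to another key. In general position, no nonzero gap occurs twice.

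**Comparison with coefficient matching.** Table 1 lists what each proof needs.

Table 1: The two proofs of Theorem 1.

| | Anonymous (2026) | this paper |
|---|---|---|
| quoted result | independence of multivariate exponentials | none |
| products of sums | expanded and grouped by pairs of tokens | left factored |
| relations extracted | one vector equation per retained token, then one per retained–evicted pair | one scalar equation |
| role of general position | isolates the frequency of each equation | makes keys distinct and excludes one coincidence |

Our proof chooses a generic direction and observes that the largest exponential dominates. These are also the two steps in the usual proof of linear independence, so a self-contained version of the original argument needs them or a substitute. We remove the expansion, the grouping and both rounds of coefficient matching, and we add one shift of the values.

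## 5 Single evictions and compensated merging

**One evicted token.** If pair sums collide, as they do for keys in arithmetic progression, a frequency no longer identifies a pair of tokens. Growth rates still add, however. Comparing them at both ends of a line settles the case of one eviction.

**Proposition 1 (Single eviction).** *Let the keys be pairwise distinct and let $|E|=1$. If a class-A merge is exact for every query, then every $\delta_j$ is zero and all the $v_t$ are equal.*

Neither hypothesis can be dropped, as two examples with $d=1$ show. First take keys $(0,1,2,3)$ and values $(0,1,0,1)$, and evict the last two tokens without edits. With $x=e^q$, the dense output is $(x+x^3)/(1+x+x^2+x^3)=x/(1+x)$, which is the retained output. Next take keys $(0,0,1)$ and values $(1,-1,0)$, an instance of the duplicate-key exception of Anonymous (2026). The dense output is zero, so evicting the second token and editing the first value to zero is exact.

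**Logit biases.** Call $w\in\mathbb R^d$ *separating* if the numbers $w\cdot k_t$ have distinct pair sums. For keys in general position, every $w$ outside a finite union of hyperplanes is separating.

**Proposition 2 (Compensation on one ray).** *Let the keys be in general position, let $E\ne\emptyset$, and let $w$ be separating. If a class-B merge is exact at queries $s_nw$ with $s_n\to+\infty$, then every $\delta_j$ is zero and all the $v_t$ are equal.*

Biases lie outside the statement of the original theorem, but in general position they create no new cases of exact recovery. Coefficient matching can also be adapted to show this.

## 6 Discussion and conclusion

**Limitations.** The original proof is already short, so the saving lies more in the steps required than in the number of lines. Our results concern exact equality for one head with fixed keys. They give no error bound on a bounded query distribution and say nothing about task performance.

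**Conclusion.** A nontrivial exact value-only merge would make one gap between keys occur twice, once below a retained key and once below an evicted key. General position forbids this.

## Reproducibility statement

The paper contains no experiments. Appendix A gives all proofs, and none depends on a cited result.

## Use of large language models

A language model produced the proofs and the text. The proofs have not been checked by a proof assistant.

## A Derivations

**Theorem 1.** Finitely many hyperplanes do not cover $\mathbb R^d$, so we can choose $w$ for which the numbers $\lambda_t=w\cdot k_t/\sqrt d$ still have distinct pair sums. In particular, the $\lambda_t$ are distinct. Let $a$ be the retained index with the largest $\lambda_a$. Shifting every $v_t$ by the same vector affects neither the hypothesis nor the conclusion, so assume $v_a+\delta_a=0$.

At $q=sw$ the merged and dense outputs are $U/Z_A$ and $(U+R)/(Z_A+Z_E)$, where

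$$
Z_S=\sum_{t\in S}e^{s\lambda_t},\qquad
U=\sum_{j\in A}e^{s\lambda_j}(v_j+\delta_j),\qquad
R=\sum_{i\in E}e^{s\lambda_i}v_i-\sum_{j\in A}e^{s\lambda_j}\delta_j .
$$

Exactness therefore says

$$
Z_E\,U=Z_A\,R. \tag{1}
$$

For a sum $F(s)=\sum_t e^{s\lambda_t}c_t$, put $\deg F=\lim_{s\to\infty}s^{-1}\log\|F(s)\|$. This is $-\infty$ if every $c_t$ is zero. Otherwise it is the largest $\lambda_t$ with $c_t\neq0$, because $e^{-s\lambda_t}F(s)\to c_t$ for that $t$. Taking logarithms of norms in (1) gives

$$
\deg Z_E+\deg U=\lambda_a+\deg R. \tag{2}
$$

If the two sides are finite, (2) reads $\lambda_i+\lambda_j=\lambda_a+\lambda_t$ with $i\in E$ and $v_j+\delta_j\neq0$. Neither $i$ nor $j$ is $a$, which contradicts the distinctness of pair sums. Hence $\deg U=\deg R=-\infty$, and all coefficients of $U$ and $R$ vanish. Thus every $\delta_j$ and every shifted $v_t$ is zero. □

**Proposition 1.** Choose $w$ so that the $\lambda_t$ are distinct. Define $a$, shift the values and obtain (1) for all real $s$, as above. By (1), if one of $U$ and $R$ has a nonzero coefficient, so does the other. Suppose that both do.

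Let the *width* of a sum be its largest exponent minus its smallest, counting only nonzero coefficients. The width of $F$ is the degree of $F(s)$ plus the degree of $F(-s)$, so widths add on each side of (1). Since $Z_E$ has a single term,

$$
\operatorname{width}U=\operatorname{width}Z_A+\operatorname{width}R\ \ge\ \operatorname{width}Z_A .
$$

But the exponents of $U$ are among those of $Z_A$ and omit the largest one, $\lambda_a$. Hence $\operatorname{width}U<\operatorname{width}Z_A$, a contradiction. All coefficients of $U$ and $R$ therefore vanish, which gives the conclusion. □

**Proposition 2.** Define $\lambda_t$ and $a$ from the given $w$, and shift the values so that $v_a+\delta_a=0$. A common shift of the biases leaves the output unchanged, so also assume $b_a=0$. Put

$$
Z'=\sum_{j\in A}e^{s\lambda_j+b_j},\qquad U=\sum_{j\in A}e^{s\lambda_j+b_j}(v_j+\delta_j),
$$

$$
D=Z_{A\cup E}-Z',\qquad R=\sum_{t\in A\cup E}e^{s\lambda_t}v_t-U.
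$$

Exactness gives $DU=Z'R$ at every $s_n$. The limits defining the degrees exist, so they can be taken along this sequence, and $\deg D+\deg U=\lambda_a+\deg R$. The coefficient of $D$ is $0$ at $a$ and $1$ at every evicted index, so $\deg D=\lambda_i$ for some $i\neq a$.

If the two sides were finite, we would again have $\lambda_i+\lambda_j=\lambda_a+\lambda_t$ with $i,j\ne a$, which is impossible. All coefficients of $U$ and $R$ therefore vanish. Those of $U$ give $v_j+\delta_j=0$ for all $j\in A$, and those of $R$ then give $v_t=0$ for all $t$. Thus every $\delta_j$ is zero, and the values before the shift were all equal. □
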